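\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\aL}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sh}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{Online Markov decision processes with flow steering:\\
instance-optimal regret up to a logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an \emph{online Markov decision process} (MDP), the transition law is known and the rewards change arbitrarily. Existing regret bounds grow with the worst mixing time $\tau$, at best as $\sqrt{\tau T}$. We determine the leading term of the minimax regret of \emph{each individual} MDP, up to a factor $O(\ln(\tau|S||A|))$. The result holds against any set of uniformly mixing policies whose stationary state-action probabilities are bounded away from zero, such as Gibbs policies with bounded parameters. The answer is $\Lambda\sqrt{T}$, where the \emph{steering diameter} $\Lambda$ is the largest cost of steering one stationary distribution into another. We give an algorithm with leading regret term $O(\Lambda\sqrt{T\ln(|S||A|)})$, and a lower bound for every algorithm on the same MDP. Up to a constant, $\Lambda$ is at most the square root of the mixing time of the \emph{fastest} policy, and it can stay bounded while $\tau$ grows.
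\end{abstract}

\section{Introduction}

A \emph{Markov decision process} (MDP) describes an agent whose actions earn rewards and also influence the states it will meet later. If the reward function is fixed, the agent can plan once and then keep its policy.

In the \emph{online MDP}, a new reward function arrives at every time step and is shown to the agent only after it has acted. Performance over $T$ steps is measured by the \emph{regret} against the best fixed policy in hindsight. The problem differs from prediction with expert advice because an agent that changes its mind must first move its state distribution to that of the newly preferred policy.

\citet{EKM} controlled the cost of this movement by assuming that all policies mix in time $\tau$. They obtained regret $O(\tau^{2}\sqrt{T\ln|A|})$, where $A$ is the action space, and \citet{Neu14} reduced $\tau^{2}$ to $\tau^{3/2}$. A second line of work optimizes over stationary state-action distributions \citep{Zimin,Dick,Cardoso,Zhao}. On a state space $S$ it achieves $O(\sqrt{\tau T\ln(|S||A|)})$, up to factors of $\ln T$.

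\citet{Ma} proposed a policy iteration algorithm that competes with a given set $\Pi$ of stochastic policies, with Gibbs policies as the main example. Their main theorem states a bound of order $T^{C_{v}}+\ln T$, where $C_{v}$ depends on the MDP and on $\Pi$. This bound is specific to the instance, but it is sublinear only if $C_{v}<1$.

None of these results determines how much regret a given MDP and a given policy set force on the agent. The purpose of this paper is to answer that question. We define the \emph{steering diameter} $\Lambda$ of the instance and prove that the minimax regret $L^{*}(T)$ satisfies
\begin{equation}
\label{eq:summary}
\frac{\Lambda}{1600\sqrt{\ln(8\tau|S||A|)}}
\le\liminf_{T\to\infty}\frac{L^{*}(T)}{\sqrt{T}}
\le\limsup_{T\to\infty}\frac{L^{*}(T)}{\sqrt{T}}
\le228\,\Lambda\sqrt{\ln(3|S||A|)}.
\end{equation}
Both sides follow from finite-time bounds. The upper bound is attained by a new algorithm, \emph{online MDP with flow steering} (OMDP-FS). Its leading term is never of larger order than $\sqrt{\tau T\ln(|S||A|)}$ and can be smaller by a factor of order $\sqrt{\tau}$. The upper bound requires the stationary probabilities of the policies in $\Pi$ to be bounded away from zero, and we show that this condition cannot be dropped.

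Section~2 defines the problem and the steering diameter. Section~3 presents the algorithm and its regret bound, and Section~4 proves the lower bound. Section~5 gives examples, Section~6 discusses related work, and Section~7 concludes.

\section{Problem definition and preliminaries}
This section fixes the model and introduces the quantity that governs the regret.

\subsection{Online Markov decision process}
An instance consists of the following objects, all known to the agent:
\begin{itemize}
\item finite state and action spaces $S$ and $A$, for which we write $X=S\times A$ and $n=|X|\ge2$;
\item transition probabilities $p(s'|s,a)$ and an arbitrary initial state distribution;
\item a nonempty set $\Pi$ of time independent policies $\pi(a|s)$.
\end{itemize}
The reward functions $r_{1},\ldots,r_{T}$ on $X$ are fixed in advance and hidden. At step $t$ the agent sees $s_{t}$, chooses $a_{t}$, and then sees the whole function $r_{t}$. The agent is not restricted to policies in $\Pi$.

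Let $R_{\aL}(T)$ and $R_{\pi}(T)$ denote $\bE\sum_{t=1}^{T}r_{t}(s_{t},a_{t})$ under an algorithm $\aL$ and under a policy $\pi$. The regret and the minimax regret of the instance are
\begin{equation*}
L_{\aL}(T)=\sup_{\pi\in\Pi}R_{\pi}(T)-R_{\aL}(T),
\qquad
L^{*}(T)=\inf_{\aL}\sup_{r_{1},\ldots,r_{T}}L_{\aL}(T).
\end{equation*}
The infimum includes randomized and history dependent algorithms designed for this particular instance.

\subsection{Preliminaries}
Measures are row vectors, and $P^{\pi}$ is the state transition matrix of $\pi$. We say that $\pi$ \emph{mixes in time} $\tau\in\{1,2,\ldots\}$ if
\begin{equation*}
\|(d-d')(P^{\pi})^{\tau}\|_{1}\le\tfrac12\|d-d'\|_{1}
\quad\text{for all state distributions }d,d'.
\end{equation*}
The following two assumptions hold throughout.
\begin{assumption}
\label{as:mix}
Every $\pi\in\Pi$ mixes in time $\tau$.
\end{assumption}
\begin{assumption}
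\label{as:reward}
Every reward function takes values in $[0,1]$.
\end{assumption}
The customary one-step contraction by $e^{-1/\tau}$ implies Assumption~\ref{as:mix} with $\lceil\tau\rceil$. Policies outside $\Pi$ need not mix.

Let $d_{\pi}$ be the stationary distribution of $\pi$, and let $\mu_{\pi}(s,a)=d_{\pi}(s)\pi(a|s)$. We often use the fact that $|\ip{r_{t}}{u}|\le\frac12\|u\|_{1}$ when the entries of $u$ sum to zero. In particular,
\begin{equation}
\label{eq:stationary}
\Big|R_{\pi}(T)-\sum_{t=1}^{T}\ip{r_{t}}{\mu_{\pi}}\Big|
\le\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau
\qquad(\pi\in\Pi).
\end{equation}

For $u\in\mathbb{R}^{X}$, define its current and next state marginals by
\begin{equation*}
(uE)(s)=\sum_{a}u(s,a),\qquad(uP)(s')=\sum_{s,a}u(s,a)p(s'|s,a).
\end{equation*}
A \emph{flow} is a finite or infinite sequence $f=(f_{0},f_{1},\ldots)$ in $\mathbb{R}^{X}$ with $f_{k+1}E=f_{k}P$. Its entries may be negative. The successive state-action distributions of any agent form a flow, and linear combinations of flows are flows. Put
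\begin{equation*}
\|f\|=\sum_{x\in X}\Big(\sum_{k}f_{k}(x)^{2}\Big)^{1/2},
\qquad
N(v)=\inf\{\|f\|:\ f\text{ is an infinite flow with }f_{0}=v\}.
\end{equation*}
The \emph{steering diameter} of the instance is
\begin{equation*}
\Lambda=\sup_{\pi,\pi'\in\Pi}N(\mu_{\pi}-\mu_{\pi'}).
\end{equation*}
One can read $f_{k}$ as the error, per unit of mass, that remains $k$ steps after the agent starts to move a small amount of probability from $\mu_{\pi'}$ to $\mu_{\pi}$.

It is enough to plan $\tau$ steps ahead. Let $N_{\tau}(v)$ be the minimum of $\|g\|$ over flows $g=(g_{0},\ldots,g_{\tau-1})$ with $g_{0}=v$. This is a second-order cone program. Fix a reference policy $\bar\pi\in\Pi$, and write
\begin{equation*}
\bar\mu=\mu_{\bar\pi},\qquad
M((s,a),(s',a'))=p(s'|s,a)\bar\pi(a'|s'),\qquad
\lambda=2^{1/\tau}.
\end{equation*}
Let $\cF$ be the space of infinite flows with $\sum_{x}f_{0}(x)=0$ and $f_{k+1}=f_{k}M$ for all $k\ge\tau-1$. It has dimension at most $\tau n$ and is invariant under the left shift $\sh f=(f_{1},f_{2},\ldots)$.

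Let $\cH$ be the Hilbert space of real sequences with $|y|^{2}=\sum_{k\ge0}\lambda^{k}y_{k}^{2}<\infty$. The terms of $f\in\cF$ decay as $O(2^{-k/\tau})$, so $f(x)=(f_{k}(x))_{k\ge0}$ lies in $\cH$. On $\cH^{X}$ we use
\begin{equation*}
\|f\|_{\lambda}=\sum_{x}|f(x)|\ge\|f\|,\qquad
\ip{f}{g}_{\lambda}=\sum_{x}\ip{f(x)}{g(x)}_{\cH}.
\end{equation*}

\begin{proposition}
\label{prop:truncate}
If the entries of $v$ sum to zero, there is $f\in\cF$ with $f_{0}=v$ and $\|f\|_{\lambda}\le19N_{\tau}(v)$. Hence $N_{\tau}(v)\le N(v)\le19N_{\tau}(v)$. Moreover, let $\Delta=\sup_{\pi,\pi'\in\Pi}\|\mu_{\pi}-\mu_{\pi'}\|_{1}$, and let $\tau_{\min}$ be the smallest mixing time of any policy, in $\Pi$ or not. Then
\begin{equation*}
\Delta\le\Lambda\le19\Delta\sqrt{\tau_{\min}}\le38\sqrt{\tau}.
\end{equation*}
\end{proposition}
The proof is in Appendix~\ref{app:truncate}.

\section{Online MDPs with flow steering}
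The proposed method chooses a target stationary distribution together with a flow for reaching it. Errors left by successive changes of target could add up coherently. A correction term in the update makes them add up in squares instead.

\subsection{Algorithm}
To follow a signed flow, the agent needs some probability mass to subtract from.
\begin{assumption}
\label{as:positive}
$\alpha=\inf_{\pi\in\Pi}\min_{x\in X}\mu_{\pi}(x)$ is positive.
\end{assumption}
This holds for the Gibbs policies of \citet{Ma} in an ergodic MDP, provided the value functions that generate them satisfy $\|V\|_{\infty}\le V_{\max}$. At temperature $\kappa$ these policies obey $\pi(a|s)\ge e^{-(1+2V_{\max})/\kappa}/|A|$. On the compact set of all policies obeying this inequality, the chain is irreducible and $\mu_{\pi}$ is positive and continuous in $\pi$.

Let $\cC$ be the closed convex hull of $\{\mu_{\pi}:\pi\in\Pi\}$. Given a radius $G>0$, define
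\begin{gather*}
\cK=\{f\in\cF:\ \bar\mu+f_{0}\in\cC,\ \|f\|_{\lambda}\le G\},\\
\epsilon=\frac{G}{n},\qquad
\eta=\min\Big\{\sqrt{\frac{34\ln(3n)}{T}},\ \frac{1}{21\tau},\ \frac{\alpha}{21\tau G}\Big\},\qquad
\zeta=\frac{\eta^{2}G}{20}.
\end{gather*}
The set $\cK$ is compact and convex, and it contains $0$. The regularizer, a groupwise form of the hyperbolic entropy of \citet{Ghai}, and the correction term are
\begin{equation*}
\psi(f)=\sum_{x}\int_{0}^{|f(x)|}\arsinh(u/\epsilon)\,\mathrm{d}u,
\qquad
\theta(f,z)(x)=\frac{f(x)+z(x)}{\sqrt{\epsilon^{2}+|f(x)|^{2}+|z(x)|^{2}}}.
\end{equation*}
Superscripts on flows denote time steps, and $r_{1:t}=r_{1}+\cdots+r_{t}$. The \emph{OMDP-FS algorithm} is the following.
\begin{itemize}
\item Follow $\bar\pi$ for $t_{0}=\tau\lceil\log_{2}(T/\alpha)\rceil$ warm-up steps. Renumber the remaining steps from $1$, and set $f^{0}=z^{0}=0\in\cF$.
\item For $t=1,\ldots,T-t_{0}$:
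\begin{enumerate}
\item Set $\mu_{t}=\bar\mu+f^{t-1}_{0}-z^{t-1}_{0}$.
\item Draw $a_{t}$ with probability proportional to $\mu_{t}(s_{t},\cdot)$, or arbitrarily if this vector is zero.
\item Observe $r_{t}$, and form the concave function
\begin{equation*}
J_{t}(f)=\eta\ip{r_{1:t}}{f_{0}}+\ip{\theta(f^{t-1},\sh z^{t-1})}{f}_{\lambda}-34\psi(f).
\end{equation*}
\item Maximize $J_{t}$ approximately: find $f^{t}\in\cK$ with
\begin{equation}
\label{eq:update}
\ip{\nabla J_{t}(f^{t})}{f-f^{t}}_{\lambda}\le\zeta\quad\text{for all }f\in\cK.
\end{equation}
\item Set $z^{t}=\sh(z^{t-1}+f^{t}-f^{t-1})$.
\end{enumerate}
\end{itemize}
Here $\bar\mu+f^{t}_{0}$ is the current target, and $z^{t}$ is the flow of errors still to be worked off. Lemma~\ref{lem:feasible} below shows that $\mu_{t}\ge0$, so that step~2 is well defined.

Step~4 is a smooth convex program in at most $\tau n$ variables. Indeed, $|f(x)|^{2}$ is a quadratic form in $(f_{0},\ldots,f_{\tau-1})$, whose tail part is a matrix geometric series that can be summed once in advance. The Hessian of $\psi$ is at most $1/\epsilon$, so the Frank--Wolfe method reaches \eqref{eq:update} with $O(n/\eta^{2})$ linear optimizations over $\cK$ \citep{Jaggi}. These are second-order cone programs when $\cC$ is an explicit polytope, for example when $\Pi$ is finite or is defined by lower bounds on $\pi(a|s)$.

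\subsection{Regret analysis}
If $\Lambda=0$, following $\bar\pi$ has regret at most $4\tau$ by \eqref{eq:stationary}. We therefore suppose that $\Lambda>0$.

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{as:mix}--\ref{as:positive}, for every $T$ and every reward sequence, OMDP-FS with $G=19\Lambda$ satisfies
\begin{equation*}
L_{\text{\rm OMDP-FS}}(T)\le228\,\Lambda\sqrt{T\ln(3n)}
+c\,\tau\Big(\frac{(1+\Lambda^{2})\ln n}{\alpha}+\ln T\Big),
\end{equation*}
where $c$ is a universal constant.
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:truncate}, the leading term is $O(\Delta\sqrt{\tau_{\min}T\ln n})$, so one fast policy suffices even when all policies in $\Pi$ are slow. The factor $\sqrt{\ln n}$ cannot be removed. With one state we have $\Lambda\le2$, and the usual lower bound for expert advice \citep{CBL} gives regret $\Omega(\sqrt{T\ln|A|})$ against the policies with $\pi(a)\ge1/(2|A|)$.
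\end{remark}

Let $m=T-t_{0}$. If $m\le0$, the regret is at most $t_{0}$. Otherwise we split the regret against $\pi\in\Pi$ into three parts, in the manner of \citet{EKM}:
\begin{align*}
R_{\pi}(T)-R_{\aL}(T)
&=\Big(R_{\pi}(T)-\sum_{t=1}^{m}\ip{r_{t}}{\mu_{\pi}}\Big)
+\sum_{t=1}^{m}\ip{r_{t}}{\mu_{\pi}-\mu_{t}}\\
&\quad+\Big(\sum_{t=1}^{m}\ip{r_{t}}{\mu_{t}}-R_{\aL}(T)\Big).
\end{align*}
The first part is at most $2\tau+t_{0}$ by \eqref{eq:stationary}. The other two are handled by the next lemmas, which hold for every $G>0$ and are proved in Appendices~\ref{app:regret} and~\ref{app:feasible}.

\begin{lemma}
\label{lem:regret}
For every $m\le T-t_{0}$ and every $f\in\cK$,
\begin{equation*}
\sum_{t=1}^{m}\ip{r_{t}}{\bar\mu+f_{0}-\mu_{t}}
\le12G\sqrt{T\ln(3n)}+714\,\tau G\Big(1+\frac{G}{\alpha}\Big)\ln(3n).
\end{equation*}
\end{lemma}

\begin{lemma}
\label{lem:feasible}
Every $\mu_{t}$ is a probability distribution. For any initial state distribution, the law of $(s_{t},a_{t})$ is entrywise at least $(1-1/T)\mu_{t}$.
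\end{lemma}

When $G=19\Lambda$, Proposition~\ref{prop:truncate} provides $f\in\cK$ with $\bar\mu+f_{0}=\mu_{\pi}$, so Lemma~\ref{lem:regret} bounds the second part. By Lemma~\ref{lem:feasible}, the third part is at most $1$. Adding the three bounds and using $t_{0}=O(\tau\ln T+\tau/\alpha)$ proves Theorem~\ref{thm:upper}.

\subsection{OMDP-FS algorithm with unknown steering diameter}
Computing $\Lambda$ involves a maximum over pairs of policies, which may be expensive when $\Pi$ is large. It can be avoided by doubling.

Start with $G=1/T$. After each step that follows the warm-up, find $\mu\in\cC$ maximizing $\ip{r_{1:t}}{\mu}$ for the current run. Test whether $\mu=\bar\mu+f_{0}$ for some $f\in\cK$, which is a convex feasibility problem. If not, double $G$ and restart, including the warm-up.

In each run the test succeeds before the last step. Hence Lemma~\ref{lem:regret} bounds the regret of those steps against all of $\cC$. The warm-up, the last step and the factor $1-1/T$ cost at most $t_{0}+2$ more. By Proposition~\ref{prop:truncate} and convexity, the test never fails once $G\ge19\Lambda$. The radii therefore form a geometric sequence bounded by $\max\{1/T,38\Lambda\}$. Summing over the runs and using \eqref{eq:stationary}, the regret is
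\begin{equation*}
O\Big(\Lambda\sqrt{T\ln n}+\frac{\tau(1+\Lambda^{2})\ln n}{\alpha}+\tau\ln^{2}\frac{\tau T}{\alpha}\Big).
\end{equation*}

\section{Lower bound for a given online MDP}
We now show that no algorithm does much better on any instance. Assumption~\ref{as:positive} is not needed here.

\begin{theorem}
\label{thm:lower}
For every instance satisfying Assumptions~\ref{as:mix} and~\ref{as:reward}, and every $T\ge2\tau$,
\begin{equation*}
L^{*}(T)\ge\frac{\Lambda}{1600}\sqrt{\frac{T}{\ln(8\tau n)}}-2\tau.
\end{equation*}
\end{theorem}

\begin{proof}
The dual of the steering problem gives a reward pattern that the agent cannot exploit once it has begun. We superpose shifted copies of this pattern with random signs.

\emph{The pattern.} Fix $\pi,\pi'\in\Pi$, and let $v=\mu_{\pi}-\mu_{\pi'}$. Since $vE=vP$, the constant sequence $(v,\ldots,v)$ of length $\tau$ is a flow. Thus $N_{\tau}(v)$ is its $\|\cdot\|$-distance from the subspace $\mathcal{Z}$ of flows of length $\tau$ that start at $0$. By the Hahn--Banach theorem, there are $b_{0},\ldots,b_{\tau-1}\in\mathbb{R}^{X}$ with
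\begin{equation*}
\max_{x}\sum_{k}b_{k}(x)^{2}\le1,\qquad
\sum_{k}\ip{b_{k}}{v}=N_{\tau}(v),\qquad
\sum_{k}\ip{b_{k}}{g_{k}}=0\quad(g\in\mathcal{Z}).
\end{equation*}
Set $b_{k}=0$ for all other integers $k$. For any flow $g$ of length $\tau$, the sequence $(g_{k}-g_{0}M^{k})_{k}$ lies in $\mathcal{Z}$. With $h=\sum_{k}M^{k}b_{k}$, this gives
\begin{equation}
\label{eq:pattern}
\sum_{k}\ip{b_{k}}{g_{k}}=\ip{h}{g_{0}}.
\end{equation}

\emph{The rewards.} Form $\lfloor T/(2\tau)\rfloor$ blocks of $2\tau$ steps, and let $r_{t}\equiv1/2$ on the leftover steps. Within a block, number the steps $1,\ldots,2\tau$ and draw fresh independent uniform signs $\sigma_{1},\ldots,\sigma_{\tau}$. Put
\begin{equation*}
\beta=\sqrt{2\ln(8\tau n)},\qquad
Y_{j}(t,x)=\sum_{i\le j}\sigma_{i}b_{t-i}(x).
\end{equation*}
Let $\tilde\sigma_{j}=\sigma_{j}$ if $|Y_{i}(t,x)|\le\beta$ for all $i<j$ and all $(t,x)$, and let $\tilde\sigma_{j}=0$ otherwise. Define
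\begin{equation*}
r_{t}=\frac12+\frac{1}{2(\beta+1)}\sum_{j=1}^{\tau}\tilde\sigma_{j}b_{t-j}.
\end{equation*}
Since $|b_{k}(x)|\le1$, the stopped sums are bounded by $\beta+1$, so $r_{t}(x)\in[0,1]$. The function $r_{t}$ depends only on signs with index at most $t$. By Hoeffding's maximal inequality and a union bound, the probability that some sign of the block is replaced by zero is at most $2\tau n\cdot2e^{-\beta^{2}/2}=1/2$.

\emph{The return of the agent.} Fix any algorithm, and let $q_{t}$ be the law of $(s_{t},a_{t})$ given the reward sequence. Then $(q_{t})$ is a flow, and $q_{t}$ depends only on rewards before step $t$. By \eqref{eq:pattern}, the return in one block is
\begin{equation*}
\tau+\frac{1}{2(\beta+1)}\sum_{j=1}^{\tau}\tilde\sigma_{j}\ip{h}{q_{j}}.
\end{equation*}
Given all earlier signs, $q_{j}$ is fixed and $\tilde\sigma_{j}$ has mean zero. Hence every algorithm has average return exactly $T/2$. This includes the policies $\pi$ and $\pi'$.

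\emph{The better of the two policies.} Let $Z$ be the sum of the $\tilde\sigma_{j}$ over all blocks. Then $\sum_{t}\ip{r_{t}}{v}=N_{\tau}(v)Z/(2\beta+2)$. Using \eqref{eq:stationary},
\begin{align*}
\bE L_{\aL}(T)&\ge\bE\max\{R_{\pi}(T),R_{\pi'}(T)\}-\frac{T}{2}\\
&=\frac12\bE|R_{\pi}(T)-R_{\pi'}(T)|
\ge\frac{N_{\tau}(v)\,\bE|Z|}{4(\beta+1)}-2\tau.
\end{align*}
The sum $Z$ has $\ell=\tau\lfloor T/(2\tau)\rfloor\ge T/4$ conditionally symmetric terms in $\{-1,0,1\}$. Each is nonzero with probability at least $1/2$. Therefore $\bE Z^{2}\ge\ell/2$ and $\bE Z^{4}\le\sum_{j=1}^{\ell}(6(j-1)+1)\le3\ell^{2}$. H\"older's inequality yields
\begin{equation*}
\bE|Z|\ge(\bE Z^{2})^{3/2}/(\bE Z^{4})^{1/2}\ge\sqrt{T/96}.
\end{equation*}
Finally, $\beta+1\le2.02\sqrt{\ln(8\tau n)}$ and $N_{\tau}(v)\ge N(v)/19$. Some realization of the rewards attains at least the average regret. Taking the supremum over $\pi,\pi'$ completes the proof.
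\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:summary}.

\section{Examples}
We first show that the state chains of the competing policies do not determine the regret. Let $S=A=\{-1,1\}$ and $\Pi=\{\pi^{+},\pi^{-}\}$. Let $\nu^{\pm}$ be the distribution with mass $3/4$ on $\pm1$.

In the first instance, the next state equals the action with probability $1/\tau$ and is otherwise unchanged. The policy $\pi^{\pm}$ draws its action from $\nu^{\pm}$, and it mixes in time $\tau$. Let $f$ be a flow of finite norm that starts at $\mu_{\pi^{+}}-\mu_{\pi^{-}}$, and let $e_{k}=\sum_{s,a}sf_{k}(s,a)$. Then $e_{0}=1$ and $e_{k}\to0$. Moreover, $|e_{k}-e_{k+1}|\le2\|f_{k}\|_{1}/\tau$ and $|e_{k}+e_{k+1}|\le2\|f_{k}\|_{1}$. By Minkowski's inequality,
\begin{equation*}
1=\sum_{k}(e_{k}^{2}-e_{k+1}^{2})\le\frac{4}{\tau}\sum_{k}\|f_{k}\|_{1}^{2}\le\frac{4}{\tau}\|f\|^{2}.
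\end{equation*}
Thus $\Lambda\ge\sqrt{\tau}/2$.

In the second instance, the next state always equals the action. The policy $\pi^{\pm}$ draws from $\nu^{\pm}$ with probability $1/\tau$ and otherwise plays $a=s$. The two state chains are the same as before. However, a constant action now mixes in one step, so $\Lambda\le38$, and the leading term of the regret is $O(\sqrt{T})$ with a universal constant.

The last example concerns Assumption~\ref{as:positive}. It is proved in Appendix~\ref{app:boundary}.
\begin{proposition}
\label{prop:boundary}
There is a universal $c_{0}>0$ with the following property. For every $\tau\ge2$ there is an MDP with three states and three actions in which all policies mix in time $\tau$ and every policy set has $\Lambda\le38$. For each multiple $T\ge2\tau$ of $\tau$,
\begin{enumerate}
\item[(a)] a fixed pair of deterministic policies has $L^{*}(T)\ge c_{0}\sqrt{\tau T}$;
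\item[(b)] some pair of policies with $\alpha>0$ has $L^{*}(T)\ge c_{0}\max\{\sqrt{\tau T},1/\alpha\}$.
\end{enumerate}
\end{proposition}
Hence the upper bound in \eqref{eq:summary} is false without Assumption~\ref{as:positive}, and the additive term in Theorem~\ref{thm:upper} must grow linearly in $1/\alpha$.

\section{Comparison with previous works}
\begin{itemize}
\item Policy iteration \citep{Ma}: Theorem~\ref{thm:upper} replaces $T^{C_{v}}$ by $\sqrt{T}$. It uses Assumption~\ref{as:positive} in place of their Lipschitz assumptions and the condition $C_{v}<1$. Their stated bound would be smaller when $C_{v}<1/2$, but Theorem~\ref{thm:lower} shows that it cannot hold in that range unless $\Lambda=0$. For example, with one state all value functions vanish, so their definition allows any $C_{v}>0$, while Gibbs policies on two actions have $\Lambda>0$.

\item Methods based on the worst mixing time \citep{EKM,Neu14,Dick,Cardoso,Zhao}: These change the policy slowly and bound the lag of the state distribution through $\tau$. They cover deterministic comparators and have no term in $1/\alpha$, so they may be preferable at short horizons. Under Assumption~\ref{as:positive}, no algorithm improves on our leading term by more than $O(\ln(\tau n))$ on any instance. In the MDP of Proposition~\ref{prop:boundary}, their bounds are of order at least $\sqrt{\tau T}$, whereas our leading term is $O(\sqrt{T})$ for every fixed $\Pi$ with $\alpha>0$.

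\item Lower bounds and problem dependent bounds: \citet{CT} and \citet{Kumar} prove lower bounds by constructing hard instances, for communicating MDPs and for online learning with memory, respectively. \citet{Bhatia} give minimax upper bounds for learning with dynamics. \citet{Li} adapt to the loss sequence in episodic MDPs. To our knowledge, bounds that match up to a logarithmic factor for each given transition law have not appeared before.

\item Online control and potential methods: Superposing linear responses is standard in online control \citep{Agarwal}. \citet{Xu} tracks an average of the trajectories of competing policies and bounds the regret through recovery costs, which is close in spirit to steering. Exponentially weighted sequence norms, and random signs attached to decisions that cannot be undone, both appear in \citet{Kumar}. Identity \eqref{eq:pattern} is a time dependent form of reward shaping \citep{Ng}. Our potential is inspired by the use of Burkholder functions in \citet{Foster}. What is new here is the steering diameter, the correction term that attains it, and the use of its dual solution as the adversary.
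\end{itemize}

\section{Conclusion and future work}
For policy sets with stationary probabilities bounded away from zero, we showed that the steering diameter determines the leading term of the minimax regret of an online MDP, up to a factor $O(\ln(\tau|S||A|))$. The OMDP-FS algorithm attains this rate by solving one convex program per step.

Two questions remain open. The first is to narrow the logarithmic gap. The second is to find the corresponding quantity for sets containing deterministic policies, which by Proposition~\ref{prop:boundary} must differ from $\Lambda$.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:truncate}}
\label{app:truncate}
Let $g=(g_{0},\ldots,g_{\tau-1})$ attain $N_{\tau}(v)$, and set $g_{k}=0$ for all other $k$. Flows preserve total mass, so every $g_{k}$ sums to zero. For $0\le j<\tau$, the sequence
\begin{equation*}
(g_{0},\ldots,g_{j},\ g_{j}M,\ g_{j}M^{2},\ldots)
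\end{equation*}
belongs to $\cF$. Let $f$ be the average of these $\tau$ sequences. Then $f_{0}=v$ and
\begin{equation*}
f_{k}=\Big(1-\frac{k}{\tau}\Big)_{+}g_{k}+\frac{1}{\tau}\sum_{i\ge1}g_{k-i}(M^{i}-\mathbf{1}\bar\mu),
\end{equation*}
where $\mathbf{1}$ is the column of ones. Row $x$ of $M^{i}-\mathbf{1}\bar\mu$ has $L_{1}$ norm
\begin{equation*}
\|(p(\cdot|x)-d_{\bar\pi})(P^{\bar\pi})^{i-1}\|_{1}
\le2\cdot2^{-\lfloor(i-1)/\tau\rfloor}\le4\cdot2^{-i/\tau}.
\end{equation*}
By the triangle inequality in $\cH$, multiplying every term of a sequence by a matrix multiplies $\|\cdot\|_{\lambda}$ by at most the largest $L_{1}$ norm of a row. Delaying a sequence by $i$ steps multiplies $\|\cdot\|_{\lambda}$ by $2^{i/(2\tau)}$. Since $\|g\|_{\lambda}\le\sqrt2\|g\|$,
\begin{equation*}
\|f\|_{\lambda}\le\Big(1+\frac{4}{\tau}\sum_{i\ge1}2^{-i/(2\tau)}\Big)\|g\|_{\lambda}
\le\Big(1+\frac{8}{\ln2}\Big)\sqrt2\,\|g\|\le19N_{\tau}(v).
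\end{equation*}
This also gives $N(v)\le19N_{\tau}(v)$. Truncating an infinite flow gives $N_{\tau}(v)\le N(v)$.

The inequality $\Delta\le\Lambda$ follows from $\|f\|\ge\|f_{0}\|_{1}$. For the upper bound on $\Lambda$, note that the argument above uses only the mixing of $\bar\pi$. It therefore applies to a fastest policy, with $\tau_{\min}$ in place of $\tau$. For $v=\mu_{\pi}-\mu_{\pi'}$, the constant sequence $(v,\ldots,v)$ is a flow, so $N(v)\le19N_{\tau_{\min}}(v)\le19\sqrt{\tau_{\min}}\|v\|_{1}$. \qed

\section{Proof of Lemma~\ref{lem:regret}}
\label{app:regret}
The sequences $f^{t},z^{t},\mu_{t}$ depend only on the rewards, and this appendix does not use $\mu_{t}\ge0$. Define $w_{f}(x)=(\epsilon^{2}+|f(x)|^{2})^{1/2}$ and
\begin{equation*}
\Psi(f,z)=\sum_{x}\sqrt{w_{f}(x)^{2}+|z(x)|^{2}},
\qquad
D(f,g)=\sum_{x}\frac{|f(x)-g(x)|^{2}}{w_{f}(x)+w_{g}(x)}.
\end{equation*}
For $f,g\in\cK$ we have
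\begin{equation}
\label{eq:basic}
G\le\Psi(f,0)\le2G,\qquad
0\le\psi(f)\le G\ln(3n),\qquad
\|f-g\|_{\lambda}^{2}\le4G\,D(f,g).
\end{equation}
These follow from $n\epsilon=G$, from $\arsinh n\le\ln(3n)$, and from the Cauchy--Schwarz inequality, respectively.

Let $D_{t}=D(f^{t},f^{t-1})$. The potential is given by $\Phi_{0}=G$ and
\begin{align*}
F_{t}(f)&=\eta\ip{r_{1:t}}{f_{0}}+\Psi(f,z^{t}+f-f^{t})-34\psi(f)&&(t\ge0),\\
\Phi_{t}&=F_{t}(f^{t})+8D_{t}+\zeta&&(t\ge1).
\end{align*}
The correction term is chosen so that $f^{t}$ nearly maximizes $F_{t}$. The precise statement is proved in Appendix~\ref{app:potential}.
\begin{proposition}
\label{prop:potential}
For all $t\ge0$ and $f\in\cK$, we have $F_{t}(f)+9D(f,f^{t})\le\Phi_{t}$.
\end{proposition}

Put $y^{t}=z^{t-1}+f^{t}-f^{t-1}\in\cF$, so that
\begin{equation}
\label{eq:y}
z^{t}=\sh y^{t},\qquad
\mu_{t}=\bar\mu+f^{t}_{0}-y^{t}_{0},\qquad
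|y^{t}(x)|^{2}=y^{t}_{0}(x)^{2}+\lambda|z^{t}(x)|^{2}.
\end{equation}
Let $\delta_{t}=\Psi(f^{t},y^{t})-\Psi(f^{t},z^{t})\ge0$. By definition,
$F_{t}(f^{t})=F_{t-1}(f^{t})+\eta\ip{r_{t}}{f^{t}_{0}}-\delta_{t}$.
Proposition~\ref{prop:potential} at time $t-1$, applied to $f^{t}$, then gives
\begin{equation}
\label{eq:step}
\Phi_{t}-\Phi_{t-1}\le\eta\ip{r_{t}}{f^{t}_{0}}-\delta_{t}-D_{t}+\zeta.
\end{equation}

We need two lower bounds on $\delta_{t}$. First, $u\mapsto\Psi(f^{t},uz^{t})$ is convex and $\sqrt\lambda-1\ge1/(3\tau)$. By \eqref{eq:y},
\begin{equation}
\label{eq:decay}
\delta_{t}\ge\Psi(f^{t},\sqrt\lambda z^{t})-\Psi(f^{t},z^{t})
\ge\frac{\Psi(f^{t},z^{t})-\Psi(f^{t},0)}{3\tau}.
\end{equation}
Second, for $W\ge0$ the Cauchy--Schwarz inequality gives $\sqrt{W^{2}+u^{2}}\ge(1-\eta^{2})W+\eta|u|$. Applying this to each $x$ and using \eqref{eq:y},
\begin{equation*}
\delta_{t}\ge\eta\|y^{t}_{0}\|_{1}-\eta^{2}\Psi(f^{t},z^{t})
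\ge\eta\|y^{t}_{0}\|_{1}-\eta^{2}(2G+3\tau\delta_{t}).
\end{equation*}
The last step uses \eqref{eq:basic} and \eqref{eq:decay}. Since $3\tau\eta^{2}\le1$ and $y^{t}_{0}$ sums to zero,
\begin{equation*}
\eta\ip{r_{t}}{y^{t}_{0}}\le\tfrac{\eta}{2}\|y^{t}_{0}\|_{1}\le\delta_{t}+\eta^{2}G.
\end{equation*}
Substituting $f^{t}_{0}=\mu_{t}-\bar\mu+y^{t}_{0}$ into \eqref{eq:step} and summing, we obtain
\begin{equation*}
\Phi_{m}\le G+\eta\sum_{t=1}^{m}\ip{r_{t}}{\mu_{t}-\bar\mu}+1.05\,\eta^{2}GT.
\end{equation*}
On the other hand, Proposition~\ref{prop:potential} and \eqref{eq:basic} give
\begin{equation*}
\Phi_{m}\ge F_{m}(f)\ge\eta\ip{r_{1:m}}{f_{0}}+G-34G\ln(3n).
\end{equation*}
Therefore
\begin{equation*}
\sum_{t=1}^{m}\ip{r_{t}}{\bar\mu+f_{0}-\mu_{t}}\le\frac{34G\ln(3n)}{\eta}+1.05\,\eta GT.
\end{equation*}
The definition of $\eta$ finishes the proof, because $2.05\sqrt{34}\le12$ and $34\cdot21=714$. \qed

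\section{Proof of Lemma~\ref{lem:feasible}}
\label{app:feasible}
We first prove $\|z^{t}\|_{\lambda}\le\alpha$ by comparing $\Phi_{t}$ with a potential that has no error flow. Let
\begin{equation*}
H_{t}=\max_{g\in\cK}\big\{\eta\ip{r_{1:t}}{g_{0}}+\Psi(g,0)-34\psi(g)\big\},
\end{equation*}
let $g^{t}$ be a maximizer, and put $U_{t}=\Phi_{t}-H_{t}$.

\emph{The gap $U_{t}$ controls $z^{t}$.} Write $e=z^{t}+g^{t}-f^{t}$. Proposition~\ref{prop:potential}, applied to $g^{t}$, gives
\begin{equation*}
U_{t}\ge\big[\Psi(g^{t},e)-\Psi(g^{t},0)\big]+9D(g^{t},f^{t}),
\end{equation*}
and both terms are nonnegative. By Minkowski's inequality, $\Psi(g^{t},e)^{2}\ge\Psi(g^{t},0)^{2}+\|e\|_{\lambda}^{2}$. Hence $\|e\|_{\lambda}^{2}\le4GU_{t}+U_{t}^{2}$. Together with \eqref{eq:basic}, this yields
\begin{equation}
\label{eq:Ucontrols}
\|g^{t}-f^{t}\|_{\lambda}\le\tfrac23\sqrt{GU_{t}},
\qquad
\|z^{t}\|_{\lambda}\le\tfrac83\sqrt{GU_{t}}+U_{t}.
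\end{equation}

\emph{The gap stays small.} For $t\ge1$, evaluating the objective of $H_{t}$ at $f^{t}$ and using \eqref{eq:decay} gives
\begin{equation}
\label{eq:Uupper}
U_{t}\le3\tau\delta_{t}+8D_{t}+\zeta\le16\tau(\delta_{t}+D_{t}/2)+\zeta.
\end{equation}
Also $H_{t}\ge H_{t-1}+\eta\ip{r_{t}}{g^{t-1}_{0}}$. By \eqref{eq:step}, \eqref{eq:basic} and \eqref{eq:Ucontrols},
\begin{align*}
U_{t}-U_{t-1}
&\le\tfrac{\eta}{2}\big(\|f^{t}-f^{t-1}\|_{\lambda}+\|f^{t-1}-g^{t-1}\|_{\lambda}\big)-\delta_{t}-D_{t}+\zeta\\
&\le\eta\sqrt{GD_{t}}+\tfrac{\eta}{3}\sqrt{GU_{t-1}}-\delta_{t}-D_{t}+\zeta\\
&\le\tfrac12\eta^{2}G+\tfrac{\eta}{3}\sqrt{GU_{t-1}}-(\delta_{t}+D_{t}/2)+\zeta.
\end{align*}
With \eqref{eq:Uupper} and $\zeta=\eta^{2}G/20$, this becomes
\begin{equation*}
\Big(1+\frac{1}{16\tau}\Big)U_{t}\le U_{t-1}+\frac{\eta}{3}\sqrt{GU_{t-1}}+\frac23\eta^{2}G.
\end{equation*}
Let $\bar U=49\tau^{2}\eta^{2}G$. If $U_{t-1}\le\bar U$, the right side is at most $\bar U+3\tau\eta^{2}G\le(1+\frac{1}{16\tau})\bar U$. Since $H_{0}\ge G=\Phi_{0}$, induction gives $U_{t}\le\bar U$ for all $t$. By \eqref{eq:Ucontrols} and the definition of $\eta$,
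\begin{equation*}
\|z^{t}\|_{\lambda}\le\Big(\frac{56}{3}+49\tau\eta\Big)\tau\eta G\le21\tau\eta G\le\alpha.
\end{equation*}

\emph{The agent realizes $\mu_{t}$.} Every entry of $\bar\mu+f^{t-1}_{0}\in\cC$ is at least $\alpha$, and $z^{t-1}_{0}$ sums to zero. So $\mu_{t}$ is a probability distribution. Every $\mu\in\cC$ satisfies $\mu P=\mu E$, and $y^{t}$ is a flow. Hence \eqref{eq:y} gives
\begin{equation*}
\mu_{t}P=(\bar\mu+f^{t}_{0})E-y^{t}_{1}E=\mu_{t+1}E.
\end{equation*}
After the warm-up, the state distribution is within $2\alpha/T$ of $d_{\bar\pi}=\mu_{1}E$ in $L_{1}$ norm, and so within $\alpha/T$ in each entry. It is therefore at least $(1-1/T)\mu_{1}E$. If the law of $s_{t}$ is at least $(1-1/T)\mu_{t}E$, then step~2 makes the law of $(s_{t},a_{t})$ at least $(1-1/T)\mu_{t}$. The law of $s_{t+1}$ is then at least $(1-1/T)\mu_{t+1}E$, and induction completes the proof. \qed

\section{Proof of Proposition~\ref{prop:potential}}
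\label{app:potential}
For nonzero vectors $u,u'$ in a Hilbert space, with $\hat u=u/|u|$, we use the Dunkl--Williams inequality
\begin{equation}
\label{eq:DW}
|\hat u-\hat u'|\le\frac{2|u-u'|}{|u|+|u'|}.
\end{equation}
It follows from $|u-u'|^{2}=(|u|-|u'|)^{2}+|u||u'||\hat u-\hat u'|^{2}$ and $|\hat u-\hat u'|\le2$.

Let $t\ge1$ and $\xi=f-f^{t}$. Write $F_{t}(f)-F_{t}(f^{t})=I_{1}+I_{2}+I_{3}$, where
\begin{align*}
I_{1}&=J_{t}(f)-J_{t}(f^{t}),\\
I_{2}&=\Psi(f^{t}+\xi,z^{t}+\xi)-\Psi(f^{t},z^{t})-\ip{\theta(f^{t},z^{t})}{\xi}_{\lambda},\\
I_{3}&=\ip{\theta(f^{t},z^{t})-\theta(f^{t-1},\sh z^{t-1})}{\xi}_{\lambda}.
\end{align*}

\emph{The term $I_{1}$.} At a point $y\in\cH$, the Hessian of one summand of $\psi$ has radial eigenvalue $(\epsilon^{2}+|y|^{2})^{-1/2}$. Its tangential eigenvalue $\arsinh(|y|/\epsilon)/|y|$ is at least as large. On the segment from $f^{t}(x)$ to $f(x)$, both are at least $1/(w_{f}(x)+w_{f^{t}}(x))$. Taylor's formula gives
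\begin{equation*}
\psi(f)-\psi(f^{t})-\ip{\nabla\psi(f^{t})}{\xi}_{\lambda}\ge\tfrac12D(f,f^{t}).
\end{equation*}
By \eqref{eq:update}, $I_{1}\le\zeta-17D(f,f^{t})$.

\emph{The term $I_{2}$.} Fix $x$. In $\mathbb{R}\oplus\cH\oplus\cH$, let $u=(\epsilon,f^{t}(x),z^{t}(x))$ and $u'=u+(0,\xi(x),\xi(x))$. By \eqref{eq:DW}, the contribution of $x$ is
\begin{equation*}
|u'|-\ip{\hat u}{u'}=\tfrac12|u'||\hat u-\hat u'|^{2}
\le\frac{2|u-u'|^{2}}{|u|+|u'|}
\le\frac{4|\xi(x)|^{2}}{w_{f}(x)+w_{f^{t}}(x)}.
\end{equation*}
Thus $I_{2}\le4D(f,f^{t})$.

\emph{The term $I_{3}$.} Fix $x$, and abbreviate
\begin{equation*}
\gamma=\frac{|f^{t}(x)-f^{t-1}(x)|}{w_{f^{t}}(x)+w_{f^{t-1}}(x)}\le1,
\qquad b=|\xi(x)|,\qquad W=w_{f}(x)+w_{f^{t}}(x).
\end{equation*}
Let $u''=(\epsilon,f^{t-1}(x),(\sh z^{t-1})(x))$. We have $z^{t}-\sh z^{t-1}=\sh(f^{t}-f^{t-1})$, and the shift does not increase the norm of $\cH$. So $|u-u''|\le\sqrt2\,|f^{t}(x)-f^{t-1}(x)|$. The vector $\theta(\cdot,\cdot)(x)$ is the sum of the last two components of the corresponding unit vector. By \eqref{eq:DW}, the contribution of $x$ is therefore at most $\sqrt2\,|\hat u-\hat u''|\,b\le4\gamma b$.

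Since $W\le2w_{f^{t}}(x)+b$ and $\gamma\le1$,
\begin{equation*}
\gamma b\le\frac{\gamma^{2}W}{2}+\frac{b^{2}}{2W}
\le\gamma^{2}w_{f^{t}}(x)+\frac{\gamma b}{2}+\frac{b^{2}}{2W}.
\end{equation*}
Hence $4\gamma b\le8\gamma^{2}w_{f^{t}}(x)+4b^{2}/W$. Summing over $x$ gives $I_{3}\le8D_{t}+4D(f,f^{t})$.

The three bounds add up to $F_{t}(f)-F_{t}(f^{t})\le\zeta+8D_{t}-9D(f,f^{t})$, as required.

For $t=0$, take $J_{0}=-34\psi$, whose gradient vanishes at $f^{0}=0$. The same argument applies with $\zeta$ and $I_{3}$ replaced by zero, because $\theta(0,0)=0$. Since $F_{0}(0)=G=\Phi_{0}$, the claim follows. \qed

\section{Proof of Proposition~\ref{prop:boundary}}
\label{app:boundary}
Let $S=A=\{-1,0,1\}$, with a uniform initial state. With probability $1/\tau$, the next state is reset to a uniform one. Without a reset, the next state is $0$ if $sa=0$. If $sa\ne0$, it is $a$ with probability $1/\tau$ and $s$ otherwise.

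Because of the resets, all policies mix in time $\tau$. The policy that always plays $0$ mixes in one step. By Proposition~\ref{prop:truncate}, every policy set has $\Lambda\le38$.

\emph{Part (a).} Let $\pi^{\pm}$ always play $\pm1$. Split time into blocks of $\tau$ steps, and draw an independent uniform sign $\sigma$ for each block. Within a block, let $V_{k}(s)=(\tau-k)\mathbf{1}\{s=\sigma\}$. At step $k=0,\ldots,\tau-1$, use the reward $1/2+b_{k}/6$, where
\begin{equation*}
b_{k}(s,a)=V_{k}(s)-\sum_{s'}p(s'|s,a)V_{k+1}(s')\quad(a\ne0),
\qquad b_{k}(s,0)=b_{k}(s,1).
\end{equation*}
A nonzero action changes the state with probability at most $2/\tau$. So $|b_{k}|\le3$, and the rewards lie in $[0,1]$.

Since $p(\sigma|s,0)\le p(\sigma|s,1)$, the first formula holds with ``$\le$'' when $a=0$. By telescoping, the expected sum of the $b_{k}$ over a block that starts at time $t$ is at most $\tau\Pr(s_{t}=\sigma)$, with equality for $\pi^{\pm}$. Any algorithm has $\Pr(s_{t}=0)\ge1/3$ by induction, and $s_{t}$ is independent of $\sigma$. Its average block sum is therefore at most $\tau/3$.

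Under $\pi^{\pm}$ we have $\Pr(s_{t}=0)=1/3$. Given $\sigma$, the block sum equals $\tau(1/3\pm\sigma e_{t}/2)$, where $e_{t}$ is the mean state under $\pi^{+}$. It satisfies
\begin{equation*}
e_{1}=0,\qquad
e_{t+1}=\Big(1-\frac1\tau\Big)\Big[\Big(1-\frac1\tau\Big)e_{t}+\frac{2}{3\tau}\Big].
\end{equation*}
Hence $e_{t}\ge\frac23(1-1/\tau)^{2\tau}\ge1/24$ for $t>\tau$. Let block $i$ start at $t_{i}$ and have sign $\sigma_{i}$. By Khintchine's inequality, the average regret is at least
\begin{equation*}
\frac{\tau}{12}\,\bE\Big|\sum_{i}\sigma_{i}e_{t_{i}}\Big|
\ge\frac{\tau}{288}\sqrt{\frac{T/\tau-1}{3}}\ge\frac{\sqrt{\tau T}}{710}.
\end{equation*}

\emph{Part (b).} Modify $\pi^{\pm}$ to play a uniform action with probability $\omega=1/(1420\sqrt{\tau T})$. Couple each modified policy with the original one, using the same resets. They differ at time $t$ only if a uniform action has been drawn since the last reset, which has probability at most $\omega\tau$. The returns thus change by at most $\omega\tau T$, and $L^{*}(T)\ge\sqrt{\tau T}/1420$ for the modified pair.

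Since $\omega\le1/\tau$, the stationary distribution of either modified policy satisfies $d(s)\ge1/(3\tau)+(1-3/\tau)d(s)$, and so $d(s)\ge1/9$. Therefore $\alpha\ge\omega/27$, which gives $1/\alpha\le27\cdot1420\sqrt{\tau T}$. Part (b) follows. \qed

\end{document}
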